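# RANDOMLY INDEXED EMPIRICAL PROCESSES AND RANK-ONE PERTURBATIONS OF DONSKER CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the asymptotic tightness of a function-indexed empirical process with deterministic centering and normalization, when the random sample size may depend on the observations in any way. Suppose that the normalizing sequence has bounded multiplicative gaps, and that the normalized sample sizes are tight and have no subsequence tending to zero in probability. Then the process is asymptotically tight if and only if subtracting bounded multiples of a single function turns the class into a mean-zero Donsker class, and the process is tight at that function. If the class contains a function with non-zero mean, nothing need be assumed about the sample sizes, and we determine all the limit laws. The exceptional function cannot be omitted, and the gap condition cannot be weakened.

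**Key words:** Kac empirical process, random sample size, Donsker classes, stopping times, planar random walks.

## 1. INTRODUCTION

This paper asks for which classes of functions a randomly indexed empirical process can converge. When sampling is limited by time or cost, the sample size usually depends on the data. Such dependence can produce convergence on classes that are not Donsker. We show that it can compensate for one function, and never for two.

Let $X_1,X_2,\ldots$ be i.i.d. with law $P$ on $(\mathcal X,\mathcal A)$. We take them to be the coordinates of the product of $(\mathcal X,\mathcal A,P)^{\mathbb N}$ with an auxiliary probability space, which serves for randomization. Probability and outer probability are written $\Pr$ and $\Pr^*$. Put
$$N_m=\sum_{i=1}^m\delta_{X_i},\qquad G_m=m^{-1/2}(N_m-mP).$$
Let $\nu_n$ be non-negative integer-valued random variables and let $0<\lambda_n\to\infty$. We study
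$$G^*_{\nu_n}f=\lambda_n^{-1/2}(N_{\nu_n}f-\lambda_nPf),\qquad f\in\mathscr F,\tag{1}$$
and we write
$$T_n=\nu_n/\lambda_n,\qquad U_n=(\nu_n-\lambda_n)/\sqrt{\lambda_n}.$$
Throughout, $\mathscr F$ is a class of $P$-integrable functions with $\|P\|_{\mathscr F}=\sup_f|Pf|<\infty$ and $\sup_f|f(x)|<\infty$ for every $x$. Thus (1) belongs to $l^\infty(\mathscr F)$. No measurability of suprema is assumed. Weak convergence ($\Rightarrow$) always means convergence to a tight Borel limit.

For a Poisson index, (1) goes back to Kac [7]. In that case convergence is equivalent to the Donsker property; see Klaassen and Wellner [9] and van der Vaart and Wellner [13], § 3.5. Beghin [2], Theorem 2.1, treats indices independent of the sample, with $E\nu_n=\lambda_n$, $\operatorname{Var}\nu_n/\lambda_n\to\beta$ and $U_n\Rightarrow N(0,\beta)$. She proves that, on every Donsker class, (1) converges to the centered Gaussian field $G_\beta$ with covariance $Pfg-(1-\beta)PfPg$.

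For dependent indices, sufficient conditions come from the random change of time used by Anscombe [1] and by Durrett and Resnick [4]. In particular, $G_{\nu_n}$ converges on Donsker classes when $T_n$ has a positive limit in probability ([13], Theorem 3.5.3). Varron [14] treats more general random measures under entropy conditions. For real sums with an independent index, necessary and sufficient conditions were given by Finkelstein and Tucker [5]; see also Kruglov and Zhang [10].

The closest precedent for our criterion is due to Glynn and Whitt [6]. They show that a real cumulative process obeys the central limit theorem exactly when the cycle reward, minus the appropriate multiple of the cycle length, has finite variance. Their index is a renewal counting process. Theorem 2.1 below shows that such a correction by one function is the only possible departure from the Donsker property, for general classes and general dependence.

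We shall use the following

**CONDITIONS.**

**(T)** The sequence $T_n$ is tight, and no subsequence of it tends to zero in probability.

**(R)** There is $K>1$ such that, for all large $x$, the interval $[x,Kx]$ contains some $\lambda_n$.

The first half of (T) is automatic if $\lambda_n=E\nu_n$. The second half excludes trivial indices such as $\nu_n=0$. Condition (R) holds whenever $\lambda_{n+1}/\lambda_n$ is bounded, and it is needed only for necessity.

The sufficiency part of our criterion is a standard time-change argument. The main contribution is necessity. Under (T), the index may be chosen, after seeing the whole sequence, anywhere in a window of length comparable with $\lambda_n$. It therefore cannot be replaced by a deterministic index. Instead we prove a hitting estimate for planar random walks with infinite variance in every direction (Lemma 2.2). It is a discrete relative of the results of Kesten [8] and Bretagnolle [3] on polar points of Lévy processes.

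We recall two facts from [13]. For a finite partition of a class, its *difference class* $D$ consists of all $f-g$ with $f,g$ in the same cell.

**(F1)** (Theorems 1.5.4 and 1.5.6.) A sequence of bounded linear processes $Y_n$ is asymptotically tight if and only if each coordinate is tight and, for all $\varepsilon,\eta>0$, some finite partition satisfies
$$\limsup_n{\Pr}^*(\|Y_n\|_D>\varepsilon)<\eta.$$
It converges weakly if and only if, in addition, its finite-dimensional distributions converge.

**(F2)** (Theorem 2.12.1, after rescaling time.) If $\mathscr H$ is a Donsker class of mean-zero functions, then
$$Z_n(u,g)=\lambda_n^{-1/2}N_{[u\lambda_n]}g$$
converges weakly in $l^\infty([0,t]\times\mathscr H)$ for every $t$. The limit is the Kiefer–Müller process $Z$, centered Gaussian with covariance $(u\wedge u')Pgg'$. On $[0,t]\times\mathscr H$, its paths are uniformly continuous for the totally bounded semimetric $|u-u'|+\|g-g'\|_2$.

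## 2. CONVERGENCE RESULTS

Let $\mathscr L$ be the linear span of $\mathscr F$, and let
$$\mathscr L_0=\{g\in\mathscr L:\ Pg=0,\ Pg^2<\infty\}.$$
Our main result is the following.

**THEOREM 2.1.** *Consider the statements:*

(a) *$G^*_{\nu_n}$ is asymptotically tight in $l^\infty(\mathscr F)$.*

(b) *There are $h\in\mathscr L$ and a bounded map $c:\mathscr F\to\mathbb R$ such that the functions $f^\circ=f-c(f)h$ have mean zero and form a $P$-Donsker class $\mathscr F^\circ$, and $V_n=G^*_{\nu_n}h$ is tight.*

*Whatever the dependence between $\nu_n$ and the sample, the following assertions hold.*

(i) *Under* (T) *and* (R), *statements* (a) *and* (b) *are equivalent. One may take $h=0$ if $\mathscr L_0=\mathscr L$, and any $h\in\mathscr L\setminus\mathscr L_0$ otherwise.*

(ii) *If $\|P\|_{\mathscr F}>0$, each of* (a) *and* (b) *forces $T_n\to1$ in probability. In this case* (T) *can be dropped from* (i).

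(iii) *If* (b) *holds and $T_n$ is tight, then* (a) *holds, with or without* (R). *Hence $G^*_{\nu_n}$ converges weakly if its finite-dimensional distributions converge. Every subsequential limit has the form*
$$f\mapsto Z(T,f^\circ)+c(f)V,\tag{2}$$
*where $(Z,T,V)$ is a subsequential limit of $(Z_n,T_n,V_n)$.*

The proof uses three lemmas. In all proofs we write $Y_ng=G^*_{\nu_n}g$ for any integrable $g$. When (T) holds, we fix $0<s<t$ and $\kappa>0$ such that
$$\Pr(s\le T_n\le t)\ge2\kappa\quad\text{for all large }n.\tag{3}$$

The first lemma collects elementary facts about one function. Its first part is classical.

**LEMMA 2.1.** *Let $g$ be $P$-integrable.*

(i) *If $Pg^2=\infty$, then $\sup_x\Pr(|N_mg-x|\le r\sqrt m)\to0$ for every $r>0$.*

(ii) *If $Pg\ne0$ and $Y_ng$ is tight, then $T_n\to1$ in probability. If also $Pg^2<\infty$, then $U_n$ is tight.*

(iii) *If $U_n$ and $Y_ng$ are tight, then $Pg^2<\infty$.*

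*Proof.* (i) Let $\varphi$ be the characteristic function of $g(X_1)$. The probability is at most
$$e^{r^2/2}Ee^{-(N_mg-x)^2/(2m)}\le\frac{e^{r^2/2}}{\sqrt{2\pi}}\int e^{-\theta^2/2}|\varphi(\theta/\sqrt m)|^m\,d\theta.$$
Since $g(X_1)-g(X_2)$ has infinite variance, Fatou's lemma gives $m(1-|\varphi(\theta/\sqrt m)|^2)\to\infty$ for $\theta\ne0$. The integral tends to zero by dominated convergence.

(ii) We have $N_{\nu_n}g/\lambda_n\to Pg$ in probability. By the strong law, for each $\varepsilon>0$ there is an a.s. finite $C$ with $|N_kg-kPg|\le\varepsilon k+C$ for all $k$. Hence
$$|T_n-1|\,|Pg|\le\varepsilon T_n+o_P(1),$$
and $T_n\to1$. If $Pg^2<\infty$, then $Y_n(g-Pg)$ is tight by Kolmogorov's inequality. So is $U_nPg=Y_ng-Y_n(g-Pg)$.

(iii) By the last identity we may assume $Pg=0$. The strong law gives $\max_{j\le k}|N_jg|=o(k)$ a.s. Applied to the increments on each side of $[\lambda_n]$, it shows that for every $r$
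$$\max_{|k-[\lambda_n]|\le r\sqrt{\lambda_n}}|N_kg-N_{[\lambda_n]}g|=o_P(\sqrt{\lambda_n}).$$
As $U_n$ is tight, $\lambda_n^{-1/2}N_{[\lambda_n]}g=Y_ng+o_P(1)$ is tight. Now use (i). ∎

The next lemma shows that an index cannot compensate for two functions.

**LEMMA 2.2.** *Let $S_k$ be a random walk in $\mathbb R^2$ whose step $\xi$ satisfies $E\langle\theta,\xi\rangle^2=\infty$ for every $\theta\ne0$. Then, for $r>0$ and $0<s<t$,*
$$\lim_{\lambda\to\infty}\ \sup_{x\in\mathbb R^2}\Pr\big(|S_k-x|\le r\sqrt\lambda\ \text{ for some }k\in[s\lambda,t\lambda]\big)=0.$$

*Proof.* For $\lambda\ge1$ put
$$\psi(\theta)=\lambda E\big(1-e^{i\langle\theta,\xi\rangle/\sqrt\lambda}\big),\qquad \rho=\operatorname{Re}\psi,\qquad y=|1+\psi|,\qquad q=\operatorname{Re}\frac1{1+\psi}=\frac{1+\rho}{y^2}.$$
Note that $y\ge1+\rho\ge1$ and $q\ge y^{-2}$. Define
$$I=\int_{\mathbb R^2}e^{-|\theta|^2/2}y(\theta)^{-3}d\theta,\qquad I'=\int_{\mathbb R^2}e^{-|\theta|^2/4}q(\theta)\,d\theta.$$
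We bound the probability by a multiple of $I/I'$, and then show that $I/I'\to0$.

*Step 1: a first-entrance bound.* Let $z=\lambda/(\lambda+1)$ and
$$w_k=(1-z)z^k,\qquad v_k=\binom{k+2}2(1-z)^3z^k.$$
The mixtures of the laws of $S_k/\sqrt\lambda$, $k\ge0$, with these weights have characteristic functions $(1+\psi)^{-1}$ and $(1+\psi)^{-3}$, respectively. By the Fourier representation of the Gaussian kernel,
$$\sum_kv_kEe^{-|S_k-x|^2/(2\lambda)}\le\frac I{2\pi},\qquad\sum_jw_jEe^{-|S_j|^2/\lambda}=\frac{I'}{4\pi}.\tag{4}$$
Let $\tau$ be the first $k\in[s\lambda,t\lambda]$ with $|S_k-x|\le r\sqrt\lambda$, and let $\tau=\infty$ if there is none. On $\{\tau=k\}$,
$$|S_{k+j}-x|^2/2\le r^2\lambda+|S_{k+j}-S_k|^2.$$
For $k\in[s\lambda,t\lambda]$ we also have $v_{k+j}\ge s^2e^{-t}w_j/8$, because $(1-z)\lambda\ge1/2$ and $z^\lambda\ge e^{-1}$. The Markov property and (4) yield
$$\Pr(\tau<\infty)\le16s^{-2}e^{t+r^2}\,I/I'.\tag{5}$$

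*Step 2: dyadic dilations.* We claim that for all $\theta$ and all integers $J\ge2$,
$$\sum_{j=0}^{J-1}4^jq(2^j\theta)\ge\frac{\log J}{4y(\theta)^2}.\tag{6}$$
The identities $1-e^{2iu}=2(1-e^{iu})-(1-e^{iu})^2$ and $|1-e^{iu}|^2=2(1-\cos u)$ give
$$|\psi(2\theta)-2\psi(\theta)|\le2\rho(\theta).$$
Put $y_j=y(2^j\theta)$, $\delta_j=(1+\rho(2^j\theta))/y_j\in(0,1]$ and $\Delta=\sum_{j<J}\delta_j$. Then $y_{j+1}\le2y_j(1+\delta_j)$. Consequently, for $j<J$,
$$y_j\le4^jy_0\qquad\text{and}\qquad y_j\le2^je^\Delta y_0.$$
Since $q(2^j\theta)=\delta_j/y_j$, the first bound shows that the sum in (6) is at least $\Delta/y_0\ge\Delta/y_0^2$. Since $q(2^j\theta)\ge y_j^{-2}$, the second shows that it is at least $Je^{-2\Delta}/y_0^2$. Either $\Delta\ge(\log J)/4$ or $Je^{-2\Delta}\ge\sqrt J$. This proves (6).

*Step 3: the ratio $I/I'$.* Fix $M>1$ and $J\ge2$. As $y^{-3}\le q/y\le q$, the region $\{y>M\}$ contributes at most $I'/M$ to $I$. The region $\{|\theta|>M\}$ contributes at most $e^{-M^2/4}I'$. The rest contributes at most the area $|B|$ of
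$$B=\{\theta:\ 0<|\theta|\le M,\ y(\theta)\le M\}.$$

For large $\lambda$, the set $B$ lies in the disc $\{|\theta|\le2^{-J}\}$. Otherwise there would be $\lambda^{(k)}\to\infty$ and $\theta_k\to\theta\ne0$ with
$$\lambda^{(k)}E\Big(1-\cos\big(\langle\theta_k,\xi\rangle/\sqrt{\lambda^{(k)}}\big)\Big)\le M.$$
Fatou's lemma would then give $E\langle\theta,\xi\rangle^2\le2M$.

Let $B'=\{\theta\in B:\ 2^j\theta\notin B\text{ for all }j\ge1\}$. Since $B$ is bounded and omits the origin, $B\subset\bigcup_{j\ge0}2^{-j}B'$. Thus $|B|\le\frac43|B'|$. The sets $2^jB'$, $0\le j<J$, are disjoint and lie in the unit disc. By (6),
$$I'\ge e^{-1/4}\int_{B'}\sum_{j<J}4^jq(2^j\theta)\,d\theta\ge\frac{|B|\log J}{7M^2}.$$
Therefore
$$\limsup_{\lambda\to\infty}\frac I{I'}\le\frac1M+e^{-M^2/4}+\frac{7M^2}{\log J}.$$
Let $J\to\infty$, then $M\to\infty$, and use (5). ∎

The last lemma shows that a random index gains nothing on square-integrable classes.

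**LEMMA 2.3.** *Assume* (T) *and* (R). *Let $\mathscr H$ be a pointwise bounded class of mean-zero functions in $L_2(P)$. If $Y_n$ is asymptotically tight in $l^\infty(\mathscr H)$, then $\mathscr H$ is totally bounded in $L_2(P)$ and is $P$-Donsker.*

*Proof. Step 1: pairs of functions.* Standard planar Brownian motion $W$ a.s. does not return to the origin. Choose $a>0$ with $\Pr(\min_{[s,t]}|W|\le a)<\kappa$.

Let $g=(g',g'')$ be a pair of mean-zero functions in $L_2(P)$ whose Gram matrix $\Gamma$ has least eigenvalue at least $\gamma^2>0$. Then $|Y_ng|\ge\gamma|Y_n(\Gamma^{-1/2}g)|$. The invariance principle for $\Gamma^{-1/2}g$, together with (3), gives
$$\liminf_n\Pr(|Y_ng|>a\gamma)\ge\kappa.\tag{7}$$

*Step 2: boundedness.* Suppose that $g_j\in\mathscr H$ and $\|g_j\|_2\to\infty$. The unit vectors $g_j/\|g_j\|_2$ tend to zero pointwise, hence weakly in $L_2(P)$. For each $r$ we can therefore choose two of the $g_j$ with norms at least $r$ and correlation at most $1/2$ in absolute value. Their Gram matrix has least eigenvalue at least $r^2/2$. By (7),
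$$\liminf_n{\Pr}^*(\|Y_n\|_{\mathscr H}>ar/2)\ge\kappa\quad\text{for every }r.$$
This contradicts asymptotic tightness. Hence $b=\sup_{\mathscr H}\|g\|_2<\infty$.

*Step 3: total boundedness.* If the bounded set $\mathscr H$ is not totally bounded, there are $\delta>0$ and $g_1,g_2,\ldots\in\mathscr H$ such that each $g_j$ is at distance more than $\delta$ from the span of its predecessors. For $i<j<l$, the Gram matrix of $(g_j-g_i,\ g_l-g_i)$ has determinant at least $\delta^4$ and trace at most $8b^2$. So (7) applies to this pair with $\gamma^2=\delta^4/(8b^2)$.

Take a partition as in (F1), with $\varepsilon=a\gamma/2$ and $\eta=\kappa$. One of its cells contains three of the $g_j$, which contradicts (7).

*Step 4: the Donsker property.* Fix $\varepsilon>0$ and $0<\eta<1$. Choose an integer $J$ with $(1-\eta)^J<\kappa/2$, and put $C=KJ/s$, with $K$ from (R). By (F1), some partition satisfies
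$$\limsup_n{\Pr}^*\big(\|Y_n\|_D>\varepsilon/(2\sqrt C)\big)<\kappa.$$
By Step 3 we may refine it so that
$$\zeta:=4tC\varepsilon^{-2}\sup_{d\in D}Pd^2\le\kappa/(2J).$$
For large $m$, choose $n$ with $Jm/s\le\lambda_n\le Cm$. This $n$ tends to infinity with $m$. By (3), for large $m$ there is a measurable event $\Omega_0$ with $\Pr(\Omega_0)\ge\kappa$ on which
$$Jm\le\nu_n\le tCm,\qquad\|N_{\nu_n}\|_D\le\varepsilon\sqrt m/2.\tag{8}$$

Split $X_1,\ldots,X_{Jm}$ into $J$ consecutive blocks of length $m$. For $x\in\mathcal X^m$, let $p_j(x)$ be the probability of the section of $\Omega_0$ obtained by fixing the $j$-th block equal to $x$. By Fubini's theorem, $p_j$ is measurable. Put
$$A=\Big\{x\in\mathcal X^m:\ \sup_{d\in D}\Big|\sum_{i\le m}d(x_i)\Big|>\varepsilon\sqrt m\Big\}.$$

Fix $x\in A$, and choose one $d\in D$ with $|\sum_id(x_i)|>\varepsilon\sqrt m$. On the section at $x$, (8) shows that the sum of $d(X_i)$ over those $i\le\nu_n$ outside block $j$ exceeds $\varepsilon\sqrt m/2$ in absolute value. This is a partial sum of a fixed sequence of at most $tCm$ independent centered variables. Kolmogorov's maximal inequality gives $p_j(x)\le\zeta$.

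Thus $A$ is contained in the measurable set $A'=\{\max_jp_j\le\zeta\}$. Splitting $\Omega_0$ according to whether some block falls in $A'$, we get
$$\kappa\le\Pr(\Omega_0)\le(1-P^m(A'))^J+J\zeta.$$
By the choice of $J$ and $\zeta$, this forces $P^m(A')<\eta$. Hence $\Pr^*(\|G_m\|_D>\varepsilon)<\eta$ for all large $m$. The multivariate central limit theorem and (F1) finish the proof. ∎

*Proof of Theorem 2.1.* (ii) Under (a), apply Lemma 2.1 (ii) to some $f\in\mathscr F$ with $Pf\ne0$. Under (b), we have $Pf=c(f)Ph$, so $Ph\neq0$ and the same lemma applies to $h$.

(iii) By linearity,
$$Y_nf=Z_n(T_n,f^\circ)+c(f)V_n.\tag{9}$$
Outside an event of arbitrarily small probability, $T_n$ and $V_n$ lie in fixed bounded intervals. Partition $\mathscr F$ so that, on each cell, $f^\circ$ varies little in $L_2(P)$ and $c(f)$ varies little. Then (F2) and (F1) give (a).

For the limits, regard $Z_n$ as a function on $[0,\infty)\times\mathscr F^\circ$, with the topology of uniform convergence on each $[0,t]\times\mathscr F^\circ$ ([13], § 1.6). The triple $(Z_n,T_n,V_n)$ is asymptotically tight and asymptotically measurable, because its components are. By Prohorov's theorem ([13], Theorem 1.3.9), each subsequence has a weakly convergent further subsequence. The map sending $(z,u,v)$ to $f\mapsto z(u,f^\circ)+c(f)v$ is continuous at every point where $u\mapsto z(u,\cdot)$ is norm-continuous. The continuous mapping theorem gives (2).

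(i) It remains to derive (b) from (a). Under (a), $Y_ng$ is tight for every $g\in\mathscr L$.

First, $\mathscr L\cap L_2(P)$ has codimension at most one in $\mathscr L$. Otherwise there is a pair $g=(g',g'')$ in $\mathscr L$ with no non-trivial linear combination in $L_2(P)$. Lemma 2.2, with $x=\lambda_nPg$, then gives
$$\Pr(|Y_ng|\le r,\ s\le T_n\le t)\to0\quad\text{for every }r.$$
This contradicts (3) and the tightness of $Y_ng$.

Next, $\mathscr L_0$ also has codimension at most one. If $P$ vanishes on $\mathscr L\cap L_2(P)$, this has just been proved. If it does not, Lemma 2.1 (ii) shows that $U_n$ is tight, and Lemma 2.1 (iii) gives $\mathscr L\subset L_2(P)$. Then $\mathscr L_0$ is the kernel of $P$ on $\mathscr L$.

If $\mathscr L_0=\mathscr L$, take $h=0$ and $c=0$, and apply Lemma 2.3. Otherwise fix $h\in\mathscr L\setminus\mathscr L_0$, and let $c(f)$ be the unique number with $f^\circ=f-c(f)h\in\mathscr L_0$. We must show that $c$ is bounded. This is clear if $Ph\ne0$, since then $c(f)=Pf/Ph$.

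If $Ph=0$, then $Ph^2=\infty$. Consider the functions
$$\tilde f=\frac{f-c(f)h}{1+|c(f)|},\qquad f\in\mathscr F.$$
They form a pointwise bounded subset of $\mathscr L_0$. Since $h$ is a finite linear combination of members of $\mathscr F$, the process $f\mapsto Y_n\tilde f$ is the image of $Y_n$ under a bounded linear operator on $l^\infty(\mathscr F)$. It is therefore asymptotically tight, and Lemma 2.3 gives $\sup_f\|\tilde f\|_2<\infty$. If $|c(f_j)|\to\infty$, then $|\tilde f_j|\to|h|$ pointwise, and Fatou's lemma gives $Ph^2<\infty$. This contradiction shows that $c$ is bounded.

Now $\mathscr F^\circ\subset\mathscr L_0$ is pointwise bounded, and $f\mapsto Y_nf^\circ$ is again a bounded linear image of $Y_n$. By Lemma 2.3, $\mathscr F^\circ$ is Donsker. ∎

We note one particular case, and two examples showing that the theorem is sharp.

**(I) Square-integrable classes.** If $\mathscr F\subset L_2(P)$, then (b) implies that $\mathscr F$ is Donsker, since $G_mf=G_mf^\circ+c(f)G_mh$. Apply this to $\{f-Pf:f\in\mathscr F\}$, on which (1) equals $\sqrt{T_n}\,G_{\nu_n}$ (with $G_0=0$). We obtain a converse to Theorem 3.5.3 of [13]: under (T) and (R), a square-integrable class on which $G_{\nu_n}$ is asymptotically tight is Donsker.

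**(II) The function $h$ is needed, even for mean-zero classes.** Let $h(X_1)$ be symmetric, with $Ph^2=\infty$ and $x^2P(|h|>x)\to0$. Take $\mathscr F=\{h\}$, $\lambda_n=n$ and $S_k=N_kh$. Let $\nu_n$ be the first $k\in[n,2n]$ with $S_kS_n\le0$, and let $\nu_n=0$ if there is none. By symmetry, $\Pr(S_nS_{2n}\le0)\ge1/4$, so (T) holds. Moreover,
$$|S_{\nu_n}|\le\max_{i\le2n}|h(X_i)|=o_P(\sqrt n).$$
Thus $G^*_{\nu_n}\Rightarrow0$, although $\mathscr F$ is not Donsker.

**(III) Condition (R) cannot be weakened.** Song [12] showed that the central limit theorem in $c_0$ can hold along a subsequence without holding in full; see also Li and Liang [11]. The same phenomenon occurs for every sequence violating (R).

For such a sequence, take $\nu_n=[\lambda_n]$. There are integers $m_k\ge2^k$ such that no $\nu_n$ lies in $(2^{-k}m_k,2^km_k)$. On $[0,1]$ with Lebesgue measure, let $\mathscr F$ consist of disjointly supported functions $f_{kj}$, $k\ge1$, $1\le j\le2^k$. Let $f_{kj}$ take each of the values $\pm\sqrt{m_k}$ with probability $2^{-k-1}/m_k$, and vanish otherwise.

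If $m\le2^{-k}m_k$, a sample of size $m$ misses all supports of level $k$ with probability at least $1-2^{-k}$. If $m\ge2^km_k$, then $E(G_mf_{kj})^4\le4\cdot4^{-k}$. Hence, for all $n$ and $k$,
$$\Pr\big(\max_j|G_{\nu_n}f_{kj}|>\varepsilon\big)\le2^{-k}(1+4\varepsilon^{-4}).$$
This is summable in $k$, so (a) holds by (F1).

On the other hand, with probability at least $e^{-1}$, exactly one of $m_k$ observations falls in the supports of level $k$. Then $\max_j|G_{m_k}f_{kj}|=1$, while $Pf_{kj}^2=2^{-k}\to0$. So $\mathscr F$ is not Donsker, and (b) fails by (I).

We now describe the limits when $P$ does not vanish on $\mathscr F$. Here $G$ denotes the $P$-Brownian bridge. Stopping times may use the auxiliary space, which we assume to carry a uniform random variable.

**THEOREM 2.2.** *Let $\|P\|_{\mathscr F}>0$. Fix $h\in\mathscr L$ with $Ph=1$, and put $f^\circ=f-(Pf)h$ and $V_n=G^*_{\nu_n}h$.*

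(i) *If $\mathscr F^\circ$ is Donsker and $V_n$ is tight, then*
$$\sup_{f\in\mathscr F}\big|G^*_{\nu_n}f-G_{[\lambda_n]}f^\circ-V_nPf\big|\to0\quad\text{in outer probability}.\tag{10}$$
*In this situation, $\mathscr F$ itself is Donsker if and only if $U_n$ is tight.*

(ii) *Under* (R), *$G^*_{\nu_n}$ converges weakly if and only if $\mathscr F^\circ$ is Donsker and $(V_n,G_{[\lambda_n]}g_1,\ldots,G_{[\lambda_n]}g_k)$ converges in law for all $g_1,\ldots,g_k\in\mathscr F^\circ$.*

(iii) *Let $\mathscr F^\circ$ be Donsker. As $(\nu_n)$ ranges over all index sequences, the weak limits of $G^*_{\nu_n}$ are exactly the fields*
$$f\mapsto Gf^\circ+VPf,\tag{11}$$
*where $V$ is a real random variable with an arbitrary joint law with the bridge $G$ on $\mathscr F^\circ$. Each of them is attained by bounded stopping times with $E\nu_n=\lambda_n$.*

*Proof.* (i) By Theorem 2.1 (ii), $T_n\to1$. So (10) follows from (9) and (F2). Since $G_mf=G_mf^\circ+(Pf)G_mh$, the class $\mathscr F$ is Donsker exactly when $Ph^2<\infty$. By Lemma 2.1 (ii) and (iii), this is equivalent to the tightness of $U_n$.

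(ii) This follows from Theorem 2.1, (10) and (F1).

(iii) If $Y_n$ converges, then $V_n$ is tight. Passing to a subsequence in (10) shows that the limit has the form (11).

Conversely, let a joint law of $(G,V)$ be given. By the strong law, we can choose $\delta_n\downarrow0$ so slowly that $m_n=[(1-\delta_n)\lambda_n]$ satisfies
$$(\lambda_n-N_{m_n}h)/\sqrt{\lambda_n}\to+\infty\quad\text{in probability}.\tag{12}$$
Let $(g_j)$ be $L_2(P)$-dense in $\mathscr F^\circ$. Then $\xi_n=(G_{m_n}g_j)_j$ converges in law to $\xi=(Gg_j)_j$ in $\mathbb R^{\mathbb N}$. Take a Skorokhod representation $\xi_n'\to\xi'$, and adjoin $V'$ so that $(\xi',V')$ has the law of $(\xi,V)$. Using auxiliary randomization, draw $R_n$ from the conditional law of $V'$ given $\xi_n'$, evaluated at $\xi_n$. Then $(\xi_n,R_n)\Rightarrow(\xi,V)$. Define the stopping time
$$\tau_n=\min\{k\ge m_n:\ N_kh>\lambda_n+\sqrt{\lambda_n}R_n\}.$$

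The overshoots of a random walk with finite positive mean over non-negative levels form a tight family. Indeed, its ascending ladder height $H$ is integrable. The probability of an overshoot larger than $u$ is at most $C\sum_{j\ge0}\Pr(H>u+j)$, where $C$ bounds the ladder renewal measure of unit intervals.

By (12) and the Markov property at $m_n$, it follows that $G^*_{\tau_n}h=R_n+o_P(1)$. In particular, $\tau_n/\lambda_n\to1$ and (10) applies to $\tau_n$. By (F2), we may replace $G_{[\lambda_n]}$ there by $G_{m_n}$. Since $E(G_mg-G_mg_j)^2=\|g-g_j\|_2^2$ for $g\in\mathscr F^\circ$, the joint convergence of $(\xi_n,R_n)$ extends to all finite subsets of $\mathscr F^\circ$. Thus $G^*_{\tau_n}$ converges to (11).

Finally, put $\tau_n'=\tau_n\wedge\lceil2\lambda_n\rceil$. Then $\Pr(\tau_n'\ne\tau_n)\to0$ and $E\tau_n'/\lambda_n\to1$. On an independent auxiliary event, replace $\tau_n'$ by $0$ if $E\tau_n'>\lambda_n$, and by $\lceil2\lambda_n\rceil$ otherwise. Choose the probability of this event to make the mean exactly $\lambda_n$. That probability tends to zero, so the limit is unchanged. ∎

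For independent indices the exceptional function disappears, and we obtain the exact form of Theorem 2.1 of [2]. For one square-integrable function, the condition on $U_n$ below is that of [5].

**THEOREM 2.3.** *Let $\nu_n$ be independent of the sample, let $\|P\|_{\mathscr F}>0$, and assume* (R). *Then $G^*_{\nu_n}$ converges weakly if and only if $\mathscr F$ is Donsker and $U_n$ converges in law to some $U$. The limit is $G+UP$, with $U$ independent of $G$. It is $G_\beta$ exactly when $U\sim N(0,\beta)$. Sufficiency does not require* (R).

*Proof.* If $\mathscr F$ is Donsker and $T_n\to1$, then (F2), applied to $\{f-Pf\}$, gives
$$\|Y_n-G_{[\lambda_n]}-U_nP\|_{\mathscr F}\to0\quad\text{in outer probability}.\tag{13}$$
Since $U_n$ is independent of $G_{[\lambda_n]}$, this proves sufficiency.

Suppose that $Y_n$ converges. Then $T_n\to1$. If $Pf^2=\infty$ for some $f\in\mathscr F$, independence and Lemma 2.1 (i) give, for every $r$,
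$$\Pr(|Y_nf|\le r,\ T_n\ge1/2)\le\sup_{m\ge\lambda_n/2}\sup_x\Pr(|N_mf-x|\le r\sqrt{2m})\to0.$$
This contradicts tightness. Hence $\mathscr F\subset L_2(P)$, and $\mathscr F$ is Donsker by Theorem 2.1 and (I).

Choose $f$ with $Pf\neq0$. By (13),
$$Ee^{i\theta Y_nf}=e^{-\theta^2\operatorname{Var}_P(f)/2}\,Ee^{i\theta U_nPf}+o(1).$$
Lévy's continuity theorem shows that $U_n$ converges. The same formula determines the law of $U$ from the limit field, which gives the assertion about $G_\beta$. ∎

## 3. STATISTICAL APPLICATIONS

**Sampling under a budget.** Suppose that observing $x$ costs $h(x)\ge0$, with $Ph=1$ and $h\in\mathscr L$. Sampling stops at
$$\nu_n=\min\{k:\ N_kh>\lambda_n\}.\tag{14}$$
The overshoot is tight, so $V_n\to0$ in probability. By Theorem 2.2, $G^*_{\nu_n}$ converges to $f\mapsto Gf^\circ$ whenever $\{f-(Pf)h\}$ is Donsker. Under (R), if this class is not Donsker, then no choice of sample sizes makes (1) asymptotically tight. In that sense, the simple rule (14) gives convergence whenever any rule does.

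For goodness-of-fit testing, let $\mathscr F$ consist of $h$ and the indicators of a Donsker class of sets, and let $Ph^2<\infty$. The limiting covariance at sets $A$ and $B$ is
$$P(A\cap B)-P(A)P(h1_B)-P(B)P(h1_A)+P(A)P(B)Ph^2.$$
If the cost is uncorrelated with the indicators, this is the covariance of $G_\beta$ with $\beta=Ph^2-1$. In general, critical values must take the two mixed terms into account.

**Clusters with heavy-tailed sizes.** Let each observation be a colony of $M\ge1$ individuals, with $EM=\mu<\infty$ and $EM^2=\infty$. The individuals carry i.i.d. uniform marks $\eta_1,\eta_2,\ldots$ on $[0,1]$, independent of $M$. Put
$$f_u=\sum_{j\le M}1_{\{\eta_j\le u\}},\quad 0\le u\le1,\qquad h=f_1/\mu.$$
No $f_u$ with $u>0$ is square-integrable. As in the proof of Theorem 2.3, no index independent of the sample makes (1) converge. However,
$$f_u^\circ=\sum_{j\le M}(1_{\{\eta_j\le u\}}-u),$$
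and $m$ colonies contain $\mu m(1+o(1))$ marks a.s. By (F2), applied to the marks, $\mathscr F^\circ$ is Donsker. Under rule (14), the process (1) therefore converges to $\sqrt\mu$ times a standard Brownian bridge.

**Testing independence.** Let $P=P_1\times P_2$ with $P_2$ known. The process $Z^*_{\nu_n}$ of [2] is (1), indexed by the mean-zero class
$$\{f_1\times(f_2-P_2f_2):\ f_1\in\mathscr F_1,\ f_2\in\mathscr F_2\}.$$
Suppose that this class is pointwise bounded and square-integrable, and that (T) and (R) hold. By Theorem 2.1, $Z^*_{\nu_n}$ is asymptotically tight if and only if the class is Donsker, however the sample size depends on the data. Its subsequential limits then have the form $Z(T,\cdot)$. If $T_n\to1$ in probability, it converges to the Gaussian field found in [2].
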